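# Testing Piecewise Analytic Population Size Histories from a Single Recombining Genome

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted population size history is credible only if the data exclude the histories that differ from it, including those outside the fitted family. We consider testing a given history against all histories whose distribution of pairwise coalescent times differs from it by at least $\varepsilon$ on a fixed past interval. The data are the heterozygous sites of one diploid individual. Mutation and recombination rates are known and uniform, and population sizes lie between fixed bounds, with the tested history well inside them.

With independent nonrecombining loci of fixed length, the number of loci must be at least exponential in $1/\varepsilon$. We show that linkage removes this barrier whenever the tested history is piecewise analytic, for example piecewise constant or piecewise exponential. A chromosome of length polynomial in $1/\varepsilon$ suffices under the SMC and SMC′. Length $\exp\{O(\log^2(1/\varepsilon))\}$ suffices under the exact coalescent with recombination. If the tested history is constant on the interval and the alternatives agree with it elsewhere, the required length under the SMC and SMC′ is $\varepsilon^{-4+o(1)}$, and this length also suffices under the exact model.

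## 1. Introduction

Since the work of Li and Durbin [13], population size histories have routinely been estimated from the heterozygous sites of a single genome. The history is usually restricted to a small family, such as step functions on a fixed grid. A good fit within that family says little about the histories that were never tried [7]. The dispute over a severe bottleneck in human ancestry [4, 9] shows how much can depend on them.

Kim et al. [11] and Johndrow and Palacios [10] studied the limits of this kind of inference through the Bayes error rate for two specified histories, with coalescent times observed exactly. Johndrow and Palacios found in simulations that consecutive loci on a recombining chromosome are worth about as much as the same number of independent loci. They noted that their success probabilities are only upper bounds for sequence data.

We compare linked and independent loci when only sequences are observed and the alternative is unspecified. The comparison then changes completely. With two sequences, independent nonrecombining loci need exponentially much data to rule out all histories at distance $\varepsilon$. A recombining chromosome needs only polynomially much under the sequentially Markov models, and quasi-polynomially much under the exact model. These upper bounds assume known mutation and recombination rates, bounded population sizes, and a tested history that is piecewise analytic on the period of interest. No smoothness is assumed of the alternatives.

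The reason is that data from an isolated locus depend linearly on the law of its coalescent time, so rapid fluctuations average out. Associations between neighboring sites depend on that law nonlinearly. They can be combined into integrals of squares, in which fluctuations cannot cancel.

## 2. Coalescent models for a diploid genome

Let $N(t)$ be the effective population size at time $t$ before the present, and put

$$\lambda=1/N,\qquad u(t)=\exp\Big\{-\int_0^t\lambda\Big\},\qquad \pi(dt)=\lambda(t)u(t)\,dt.$$

Thus $\pi$ is the law of a pairwise coalescent time and $u$ is its survival function. We write $\pi(f)=\int f\,d\pi$. Fix $B\ge2$, and let $\mathcal N$ be the set of all measurable histories with $1/B\le N\le B$.

Two sequences of length $L$ are sampled at present, and $X(p)$ is their coalescent time at position $p$. Given $X$, heterozygous sites form a Poisson process of intensity $\theta X(p)$. **Only the positions of these sites are observed.** The mutation parameter $\theta>0$ and the recombination parameter $\rho>0$ are known.

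In the ancestral recombination graph (ARG) [5], each pair of lineages merges at rate $\lambda(t)$. Each lineage splits at rate $\rho L/2$, at a uniform position. The graph stops when one lineage remains. The resulting process $X$ is stationary with marginal $\pi$, and its restriction to a subinterval follows the ARG of that subinterval.

The SMC [15] and SMC′ [14] approximate $X$ by a stationary Markov process. In state $x$, recombinations occur at rate $\rho x$, at a uniform height in $(0,x)$. In the SMC the detached lineage coalesces at rate $\lambda$. In the SMC′ it may also rejoin its own branch below $x$, which leaves $X$ unchanged. Let $\nu=1$ for the SMC and $\nu=2$ for the SMC′, and define

$$A(x)=\int_0^x u^{-\nu},\qquad \xi=u^{\nu-1}A,\qquad m=u\xi .$$

Integrating over the height of the recombination shows that the generator of $X$ is $\rho Q$, where

$$Qf(x)=\int \xi(x\wedge y)\{f(y)-f(x)\}\,\pi(dy). \tag{2.1}$$

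In particular, $X$ is reversible. Since $m'=1-\nu\lambda m$, we have

$$\int_0^x\xi\,d\pi=\frac{x-m(x)}{\nu},\qquad Qf(x)=\xi(x)\int_x^\infty f'u-\frac1\nu\int_0^x f'(v)\{v-m(v)\}\,dv . \tag{2.2}$$

The total jump rate is $\rho\kappa(x)$, where $\kappa(x)=\{x+(\nu-1)m(x)\}/\nu\in[x/2,x]$. For the ARG we use the notation $A,\xi,m$ with $\nu=2$.

## 3. Bayes error rates for independent loci

Fix an interval $I=[T,T+S]$ with $T,S>0$, and a history $N_1\in\mathcal N$. A subscript 1 marks quantities computed from $N_1$. The hypotheses are

$$H_1:N=N_1,\qquad\qquad H_2:N\in\mathcal N,\quad \|u-u_1\|_{L^2(I)}\ge\varepsilon .$$

We also consider the restricted alternative $H_2^\circ$, which requires in addition that $N=N_1$ outside $I$, as in [10, 11]. To leave room for alternatives in the lower bounds, we assume that $2/B\le N_1\le B/2$ on $I$.

The error rate of a test is

$$\tfrac12\,\mathbf P_{N_1}(\text{choose }H_2)+\tfrac12\sup_{N\in H_2}\mathbf P_N(\text{choose }H_1).$$

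This is its largest Bayes error over priors that give each hypothesis probability one half. Let $L^*(\varepsilon)$ be the infimum of the lengths at which some test has error rate at most $0.05$. Define $L^\circ(\varepsilon)\le L^*(\varepsilon)$ in the same way for $H_2^\circ$. All bounds below are for sufficiently small $\varepsilon$.

If coalescent times were observed at $J$ independent loci, the empirical survival function would solve this problem with $J=O(\varepsilon^{-2})$. Sequence data are much less informative.

**Theorem 3.1.** *Suppose two sequences are observed at $J$ independent nonrecombining loci of unit length. A test of $H_1$ against $H_2^\circ$ with error rate at most $0.05$ requires*

$$J\ge\exp\{c\,\varepsilon^{-1}\log(1/\varepsilon)\}$$

*for some $c>0$. This holds even when $N_1$ is constant.*

This is the familiar ill-posedness of Poisson mixtures [8], and its proof uses standard moment matching. We include it as a baseline. All proofs are in the appendices.

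## 4. Bayes error rates under the SMC and SMC′

We call $N_1$ *piecewise analytic on $I$* if every $t_*\in I$ has a neighborhood carrying two real-analytic functions $N_-$ and $N_+$, with $N_1=N_-$ to the left of $t_*$ and $N_1=N_+$ to the right. Jumps are allowed. Histories made of finitely many constant or exponential epochs qualify. Away from $I$, the history may be arbitrarily rough.

**Theorem 4.1.** *Under the SMC or SMC′ there is a set $\mathcal C_L\subset\mathcal N$, determined by the data and by $\theta,\rho,B$, with the following properties.*

1. *For all sufficiently large $L$, $\ \inf_{N\in\mathcal N}\mathbf P_N(N\in\mathcal C_L)\ge1-L^{-1/2}$.*
2. *If $N_1$ is piecewise analytic on $I$, there are $C,\gamma>0$ such that, whenever $N_1\in\mathcal C_L$,*
$$\sup_{N\in\mathcal C_L}\ \sup_{t\in I}|u(t)-u_1(t)|\le CL^{-\gamma}.$$

*Consequently $L^*(\varepsilon)=O(\varepsilon^{-1/\gamma})$ for every such $N_1$.*

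The test chooses $H_1$ when $N_1\in\mathcal C_L$. The set $\mathcal C_L$ does not depend on $N_1$, on $I$, or on the number or location of the change points. It therefore gives a confidence band for $u$ that is valid for every history in $\mathcal N$, and has polynomially small width on each interval where the truth is piecewise analytic. On such an interval it determines the average of $1/N$ over every period of length $L^{-\gamma/2}$ to within $O(L^{-\gamma/2})$.

The proof starts from three neighboring sites. By reversibility,

$$\partial_g\partial_{g'}\,\mathbf E\big[f(X(0))\,w(X(g))\,f(X(g+g'))\big]\Big|_{g=g'=0}=\rho^2\,\pi\big(w\,(Qf)^2\big).$$

If $f$ is supported further in the past than $w$, then $Qf$ is a multiple of $\xi$ on the support of $w$. Thus the data reveal $\pi(w\xi^2)$, as well as $\pi(w\xi)$ and $\pi(w)$, for sufficiently regular $w$. Where $\xi_1$ is analytic, these combine to give $\pi(w(\xi-\xi_1)^2)$.

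At a change point $\xi_1$ is no longer an available weight. There we find an analytic linear relation among $1$, $\xi_1$ and $Q_1f$ that holds on both sides. Squaring transfers the relation to every history compatible with the data. It becomes a Volterra equation whose singularity at the change point amplifies errors only polynomially.

## 5. Bayes error rates under the ancestral recombination graph

The three-site identity uses the Markov property, which the ARG lacks. The advantage of linkage is nevertheless present in the exact model.

**Theorem 5.1.** *Under the ARG, properties 1 and 2 of Theorem 4.1 hold with $CL^{-\gamma}$ replaced by $C\exp\{-\gamma\sqrt{\log L}\}$. Consequently, if $N_1$ is piecewise analytic on $I$,*

$$L^*(\varepsilon)\le\exp\{C'\log^2(1/\varepsilon)\}.$$

Here the proof uses the memory of the ARG. Consider $2n-1$ tightly linked sites whose coalescent times are distinct and alternate between old and recent. To leading order, every recombination in their ancestry is recent, and exactly $n+1$ lineages enter the older period. Such configurations let two sequences act as a larger sample. They reveal local averages of $u^n$, up to unknown constants that can then be eliminated.

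## 6. The exact exponent within one epoch

Suppose, as in [10], that the population size under $H_1$ is constant on $I$ and that the two hypotheses agree elsewhere. If the alternative is otherwise unrestricted within $\mathcal N$, we can identify the exponent.

**Theorem 6.1.** *Let $N_1$ be constant on $I$. Under the SMC or SMC′ there is $c>0$ such that, for every $\zeta>0$,*

$$c\,\varepsilon^{-4}\le L^\circ(\varepsilon)\le C_\zeta\,\varepsilon^{-4-\zeta}.$$

*The upper bound also holds under the ARG.*

Every such alternative at distance $\varepsilon$ changes an estimable functional of the genome by nearly $\varepsilon^2$. For a rapidly oscillating alternative, the effect under the SMC and SMC′ is no larger than this.

## 7. Relation to earlier bounds

The bounds of Kim et al. [11] and the exact formulas of Johndrow and Palacios [10] concern observed coalescent times. For the site frequency spectrum, Myers et al. [16] proved nonidentifiability and Terhorst and Song [20] proved a logarithmic minimax lower bound. The latter authors pointed to linkage as a source of further information. Bhaskar and Song [2] restored identifiability from the spectrum by requiring both competing histories to belong to a piecewise-defined family. Theorems 4.1 and 5.1 require regularity of only one of the two histories, and give rates from sequence data.

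Several ingredients have precedents.

- Weissman and Hallatschek [21] estimate coalescent time distributions by extrapolating window statistics to zero window length. Appendix B gives a quantitative multi-site version, using the smoothed estimator of Orlitsky, Suresh and Wu [17].
- The agreement of the SMC′ and the ARG across one recombination is due to Wilton, Carmi and Hobolth [22].
- Terhorst [19] studies forgetting rates for the SMC. We prove the uniform bound we need by a weak Poincaré inequality [18].
- Three-block decompositions are a standard route to identifiability in hidden Markov models [1].
- Polynomials vanishing on an algebraic boundary are used to recover shapes from moments [6, 12].

## 8. Discussion

When coalescent times are known and two histories are compared, linked and independent loci can have similar value. When a history must be checked against all its competitors using two sequences, linkage changes the data requirement from exponential to polynomial under the SMC and SMC′, and to at most quasi-polynomial under the ARG.

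These results are asymptotic. The exponent $\gamma$ depends on $N_1$, $I$ and the model parameters. The value supplied by the proof is very small, and we claim no uniformity over piecewise analytic histories. The statistics are designed for the proofs and are not proposed as a practical method. We also assume panmixia and known, uniform rates of mutation and recombination.

Two questions about the ARG remain open: whether the bound in Theorem 5.1 can be made polynomial, and whether the lower bound in Theorem 6.1 holds for that model.

---

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. They never depend on the unknown history $N\in\mathcal N$. On compact subsets of $(0,\infty)$, the functions $u,A,\xi,m$ are uniformly Lipschitz and uniformly bounded above and away from zero.

## Appendix A. Proof of Theorem 3.1

Divide $I$ into $2n$ equal intervals, and place on each a tent function $g_i$ with slopes $\pm c_0$. Consider the polytope of vectors $s\in[-1,1]^{2n}$ for which $g=\sum s_ig_i$ is orthogonal to all polynomials of degree less than $n$. An extreme point has at least $n$ coordinates equal to $\pm1$, so its function satisfies $\|g\|_2\ge c/n$.

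For small $c_0$, the function $u_2=u_1+g$ is a survival function. Its hazard is within a factor two of $\lambda_1$ on $I$, and equals $\lambda_1$ elsewhere. It therefore belongs to $H_2^\circ$ when $n=\lfloor c/\varepsilon\rfloor$.

The number of heterozygous sites is sufficient at each locus. Let $p_i(t)$ be the Poisson$(\theta t)$ probability of $i$. The probabilities of observing $i$ sites under the two histories differ by $\int p_i'g$. Since $\sum_i|p_i^{(j)}|\le(2\theta)^j$, Taylor's formula with integral remainder gives

$$\sum_i\Big|\int p_i'g\Big|\le \frac{(2\theta S)^{n+1}}{n!}.$$

The total variation distance for $J$ loci is at most $J$ times this quantity. An error rate of $0.05$ requires distance at least $0.9$. ∎

## Appendix B. Estimating multi-site moments

Put $\ell_0=1/(100\rho B)$. Consider at most 13 consecutive segments of lengths $\ell_i$, and let $\bar X_i$ be the average of $X$ over segment $i$. For $a_i\ge0$, define

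$$\Phi(\ell)=\mathbf E\exp\Big\{-\sum_i a_i\bar X_i\Big\}.$$

Let $R_i=\ell_0(1+a_i)$ under the SMC and SMC′, and $R_i=\ell_0$ under the ARG.

**Lemma B.1.** *The function $\Phi$ extends analytically to $|\ell_i|<R_i$, with $|\Phi|\le2$. For a single segment, $F_j(\ell)=\mathbf E\bar X^j/j!$ extends analytically to $|\ell|<\ell_0$, with $|F_j|\le2(\rho\ell_0)^{-j}$.*

*Proof.* Rescale each segment to unit length. Under the SMC or SMC′, the density of the process with parameters $\ell_i$ relative to the process with parameters $R_i$ is

$$\prod_i(\ell_i/R_i)^{n_i}\exp\{-\rho(\ell_i-R_i)\bar\kappa_i\},$$

where $n_i$ counts jumps and $\bar\kappa_i\le\bar X_i$ is the average of $\kappa(X)$. This expression is analytic in $\ell$, with modulus at most $\exp\{2\rho\sum R_i\bar X_i\}$. Jensen's inequality and stationarity give

$$|\Phi|\le\mathbf E\exp\Big\{2\rho\ell_0\sum_i\bar X_i\Big\}\le\int e^{26\rho\ell_0x}\,\pi(dx)\le2 .$$

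Under the ARG the density is

$$\prod_i(\ell_i/R_i)^{n_i}\exp\{-\rho(\ell_i-R_i)\mathcal L/2\}, \tag{B.1}$$

where $n_i$ counts splits and $\mathcal L$ is the total branch length. Its modulus is at most $e^{2r\mathcal L}$, where $r=\rho\sum R_i/2\le1/(14B)$. Let $Z_t$ be the number of lineages. For $Z\ge2$,

$$rZ-\lambda Z(Z-1)/2+3rZ^2\le0.$$

Hence $Z_t\exp\{3r\int_0^tZ\}$, stopped when $Z=1$, is a supermartingale, and $\mathbf Ee^{3r\mathcal L}\le2$.

For $F_j$, use these density bounds together with $\bar X^j/j!\le(\rho\ell_0)^{-j}e^{\rho\ell_0\bar X}$ and, under the ARG, $\bar X\le\mathcal L/2$. ∎

For $d\le7$ sites $p_1<\dots<p_d$ with gaps $g_i=p_{i+1}-p_i$, define

$$\Gamma_N(f_1,\dots,f_d)=\partial_{g_1}\cdots\partial_{g_{d-1}}\,\mathbf E\prod_if_i(X(p_i))\Big|_{g=0}.$$

The same density bounds and Cauchy's inequality show that $\Gamma_N$ is well defined for bounded $f_i$, and that

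$$|\Gamma_N(f_1,\dots,f_d)|\le C\prod_i\|f_i\|_\infty. \tag{B.2}$$

In every model $\Gamma_N(w)=\pi(w)$. Under the SMC and SMC′, let $P_g$ be the semigroup of $X$. The three-site expectation is $\pi(w\,P_{g_1}f\,P_{g_2}\tilde f)$, and $|P_gf(x)-f(x)|\le2\rho gx\|f\|_\infty$. Dominated convergence gives

$$\Gamma_N(w,f)=\rho\,\pi(wQf),\qquad \Gamma_N(f,w,\tilde f)=\rho^2\pi(w\,Qf\,Q\tilde f). \tag{B.3}$$

**Lemma B.2.** *Statistics bounded by one, computed from two stretches at distance $g$, have covariance at most $C/g$ in absolute value. Under the ARG we require each stretch to have length at most $13\ell_0$.*

*Proof.* For the SMC and SMC′, note that $\xi(x)\ge m(x)\ge c(x\wedge1)$ and $\pi[0,r]\le Br$. Suppose $|f|\le1$ has variance $V$, and take $r=V/(8B)$. Then

$$-\pi(fQf)=\tfrac12\iint\xi(x\wedge y)\{f(x)-f(y)\}^2\,d\pi\,d\pi\ge cr(2V-8Br)\ge cV^2 .$$

Thus $V(g)=\operatorname{Var}_\pi(P_gf)$ satisfies $V'\le-cV^2$, so $V(g)\le C/g$. The Markov property, reversibility and the Cauchy–Schwarz inequality at the midpoint of the gap prove the claim.

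For the ARG, follow the graphs of the two stretches, with $Z$ and $Z'$ lineages. Match a left lineage with a right lineage when one ancestor carries both. At a split within a stretch, the match passes to the parent on the side of the gap. Let $M$ be the number of matches.

The transition rates are those of two independent graphs, except that two matched ancestors merge in both graphs at once. We can therefore couple the graphs to independent copies with failure rate at most $3B\binom M2$, until the first time $\sigma$ at which one graph ends.

Each match breaks at rate $\rho g/2$, and new matches form at total rate at most $BZZ'$. Computing the drift of $M(M-1)$ gives

$$\rho g\,\mathbf E\int_0^\sigma M(M-1)\,dt\le2+2B\,\mathbf E\int_0^\sigma(Z^3+Z'^3)\,dt .$$

The right side is bounded, because the drift of $Z^2$ is at most $-cZ^3$ when $Z\ge2$ and the splitting rate per lineage is at most $1/(14B)$. The coupling fails with probability at most $C/g$. ∎

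**Lemma B.3.** *Let $F$ be analytic and bounded by one on the unit polydisc of $\mathbb C^D$. Let $\partial$ be a derivative of order at most one in each variable, let $n>D$, and let $0<s\le1/2$. There are nodes in $[s/2,s]^D$ and real weights, independent of $F$, such that the weights have total modulus at most $(22^n/s)^D$ and the weighted sum of values of $F$ is within $2s^n(22^n/s)^D$ of $\partial F(0)$.*

*Proof.* Take $n$ equally spaced nodes in $[s/2,s]$. The maxima of their Lagrange polynomials on $|z|\le s$ sum to at most $\{8(n-1)\}^{n-1}/(n-1)!\le22^n$. Cauchy's inequality bounds the sum of their derivatives at zero by $22^n/s$.

The tensor product formula is exact for the Taylor polynomial of $F$ of total degree less than $n$. The Taylor remainder is at most $2s^n$ on $[0,s]^D$. ∎

Write $e_a(t)=e^{-at}$. For a small constant $c_0$, put $k=\lfloor c_0\log L\rfloor$ under the SMC and SMC′, and $k=\lfloor c_0\sqrt{\log L}\rfloor$ under the ARG.

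**Proposition B.4.** *There are estimators of all the numbers $\Gamma_N(e_{a_1},\dots,e_{a_d})$, for $d\le7$ and $a_i\in\{0,\dots,k\}$, that are simultaneously accurate to $e^{-13k}$ with probability at least $1-L^{-1/2}$. This holds for all large $L$, uniformly over $\mathcal N$.*

*Proof.* Use $2d-1$ segments with exponents $a_1,0,a_2,\dots,0,a_d$. The target is the derivative of $\Phi$ at zero in the even-numbered lengths. Apply Lemma B.3 with $n=14k$ and $s=22^{-13}/e$. The target is then within $Ce^{-14k}$ of a linear combination of values $\Phi(\ell)$, with total weight at most $e^{Ck}$ and with $sR_i/2\le\ell_i\le sR_i$.

Consider a segment with length $\ell$ and exponent $a$. Given $X$, its number $D$ of heterozygous sites is Poisson with mean $\mu=\theta\ell\bar X$. We must estimate $e^{-\sigma\mu}$, where $\sigma=a/(\theta\ell)$. Here $\sigma\le C$ under the SMC and SMC′, and $\sigma\le Ck$ under the ARG.

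If $\sigma\le1$, use the unbiased estimator $(1-\sigma)^D$. Otherwise follow [17] and use $\psi(D)$, where

$$\psi(j)=(1-\sigma)^j\,\mathbf P(Y\ge j),\qquad Y\sim\text{Poisson}(q).$$

Then $|\psi|\le e^{q\sigma}$. With $y=(\sigma-1)\mu$, Taylor's formula gives

$$\sum_j\frac{(-y)^j}{j!}\,\mathbf P(Y<j)=-e^{-q}\int_0^ye^{v-y}J_0(2\sqrt{qv})\,dv .$$

The Bessel function satisfies $|J_0|\le1$, so the conditional bias is at most $e^{-q}$.

Counts in different segments are conditionally independent. Multiply their estimators, taking $q$ to be a large multiple of $k$, and form the linear combination. We obtain a statistic with bias at most $Ce^{-14k}$. Under the SMC and SMC′ it is bounded by $e^{Ck}$ and uses a stretch of length at most $Ck$. Under the ARG it is bounded by $e^{Ck^2}$ and uses a stretch of length at most $13\ell_0$. For small $c_0$, the statistic is bounded by $L^{1/10}$ in either case.

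Average it over at least $cL/k$ stretches separated by unit gaps. By Lemma B.2, the variance is at most $CkL^{-4/5}\log L$. Chebyshev's inequality and a union bound give failure probability at most $Ck^8e^{26k}L^{-4/5}\log L$. This is at most $L^{-1/2}$ for small $c_0$ and large $L$. ∎

Define $\mathcal C_L$ to be the set of histories in $\mathcal N$ whose moments are all within $e^{-13k}$ of these estimates. This proves the coverage assertions of Theorems 4.1 and 5.1.

## Appendix C. Localization in time

In Appendices C–E, we consider all pairs $(k,N)$ such that the moments in Proposition B.4 differ from those of $N_1$ by at most $2e^{-13k}$. A quantity is *negligible* if it is $O(e^{-ck})$ for some $c>0$, uniformly in such $N$.

To prove both theorems, it suffices to show that

$$\sup_I|u-u_1|\ \text{ is negligible}. \tag{C.1}$$

Indeed, this gives property 2. Once $\varepsilon$ exceeds $\sqrt S$ times the resulting bound, $\mathcal C_L$ cannot contain both $N_1$ and a member of $H_2$. The test then has error rate at most $L^{-1/2}$. By compactness, it is enough to prove (C.1) on a neighborhood of each point of $I$.

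A sequence $w=(w_k)$ of functions on $[0,\infty)$, not depending on $N$, is *admissible* if it is uniformly bounded and is within negligible uniform distance of polynomials in $z=e^{-t}$ of degree at most $\vartheta k$, for some $\vartheta<1$.

Expansion in Chebyshev polynomials shows that a polynomial of degree at most $k$, bounded by one on $[0,1]$, has coefficients of total modulus at most $3\cdot6^k$. Since $6^7<e^{13}$, it follows from (B.2) that

$$\Gamma_N(w_1,\dots,w_d)-\Gamma_{N_1}(w_1,\dots,w_d)\ \text{ is negligible for admissible }w_i. \tag{C.2}$$

Let $U$ be a bounded open interval with closure in $(0,\infty)$. Write $\mathcal W(U)$ for the admissible sequences that vanish outside a fixed compact subset of $U$.

**Lemma C.1.**

1. *For each compact interval in $U$ there is a cutoff $\chi\in\mathcal W(U)$, with $0\le\chi\le1$, equal to one on that interval. For $0<t<t'$ there is an admissible step, with values in $[0,1]$, equal to zero on $[0,t]$ and to one on $[t',\infty)$.*
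2. *$\mathcal W(U)$ is closed under multiplication by functions analytic on $U$.*
3. *If $w$ is admissible, so is $x\mapsto\int_0^xe^{-t}w(t)\,dt$. If $w\in\mathcal W(U)$, then $x\mapsto\int_0^xw$ is admissible.*

*Proof.* For 1, take the Bernstein polynomial in $z$, of degree $\lfloor k/2\rfloor$, of the indicator of an intermediate interval. Hoeffding's inequality shows that it has the required values up to negligible errors, which we then remove.

For 2, let $w$ be supported in a compact interval $K\subset U$, and let $\varphi$ be analytic on $U$. By Bernstein's approximation theorem, a polynomial in $z$ of degree $\lfloor\alpha k\rfloor$ approximates $\varphi$ on $K$ with negligible error. By Chebyshev's growth bound it is $O(C^{\alpha k})$ on $[0,1]$. The polynomial approximating $w$ is negligible off $K$. For small enough $\alpha$, their product therefore approximates $\varphi w$ everywhere.

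For 3, integrate the approximating polynomial. The last assertion follows by applying 2 to $e^tw$. ∎

Applying (C.2) with $d=1$ to these primitives shows that

$$\int_0^\infty e^{-t}w(t)(u-u_1)(t)\,dt\ \text{ is negligible for admissible }w. \tag{C.3}$$

Write $H\approx\tilde H$ on $U$ if $\int w(H-\tilde H)$ is negligible for every $w\in\mathcal W(U)$. This relation is preserved under multiplication by analytic functions, and (C.3) gives $u\approx u_1$.

We will often use the fact that a uniformly Lipschitz function with negligible $L^2$ or $L^4$ norm on an interval has negligible supremum there.

## Appendix D. Proof of Theorem 4.1

**Lemma D.1.** *Let $f$ be a fixed polynomial in $e^{-t}$, and let $\alpha,\beta$ be analytic on $U$. If $Q_1f=\alpha+\beta\xi_1$ on $U$, then $Qf-\alpha-\beta\xi$ is negligible, uniformly on each compact subset of $U$.*

*Proof.* Take an admissible step $g$ that vanishes on $[0,\sup U]$, normalized so that $\pi_1(g)=1$. Then $\pi(g)-1$ is negligible. By (2.1), $Qg=\pi(g)\xi$ and $Q_1g=\xi_1$ on $U$.

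For a cutoff $\chi$, expand

$$\pi\big(\chi\,(Qf-\alpha-\beta Qg)^2\big).$$

By (B.3) and Lemma C.1, each term is a constant multiple of a value of $\Gamma_N$ at admissible arguments. The whole expression vanishes for $N_1$, so it is negligible by (C.2). The density of $\pi$ is bounded below on $U$, and $Qf-\alpha-\beta\xi$ is uniformly Lipschitz on compact subsets. The result follows. ∎

### D.1. Points of analyticity

Suppose $N_1$ is analytic on $U$. Lemma D.1, with $f=0$, $\alpha=\xi_1$ and $\beta=-1$, shows that $\xi-\xi_1$ is negligible on compact subsets.

If $\nu=1$, then $\xi'=1/u$ is uniformly Lipschitz. Interpolation shows that $\xi'-\xi_1'$, and hence $u-u_1$, is negligible.

If $\nu=2$, put $b=1/A$. Then

$$u=\xi b,\qquad b'=-\xi^{-2}. \tag{D.1}$$

Thus $b-b_1$ is a constant $c_*$ up to negligible error, and $u-u_1=c_*\xi_1$ up to negligible error. Since $u\approx u_1$, the constant $c_*$ is negligible. So $b-b_1$ and $u-u_1$ are negligible on compact subsets of $U$.

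### D.2. A relation across a change point

Let $t_*$ be a point at which $N_+\not\equiv N_-$, and let $U$ be a small interval around it. Put $R(x)=\int_x^\infty f'u$, where $f$ is chosen below. Subscripts $-$ and $+$ denote the analytic continuations to $U$ of the quantities associated with $N_1$ on the left and right of $t_*$.

For a history $N$, write $y=\xi-\xi_-$ and $D=u-u_-$, and define

$$K(x,v)=\frac{(m-m_-)(v)}\nu-\xi(x)D(v)=\{\xi(v)-\xi(x)\}D(v)+K_0(v).$$

The identity $m-m_-=\xi D+u_-y$, together with (D.1), gives

$$K_0=\begin{cases}u_-y,&\nu=1,\\[2pt] -\tfrac12\{b_-y^2+\xi^2(b-b_-)\},&\nu=2.\end{cases} \tag{D.2}$$

For $x_0\le t_*$ in $U$, formula (2.2) yields

$$Qf(x)-(Qf)_-(x)=R_-(x)y(x)+\int_{x_0}^xf'(v)K(x,v)\,dv+c_1\xi(x)+c_2, \tag{D.3}$$

where $c_1=\int_{x_0}^\infty f'(u-u_1)$ and $c_2=\nu^{-1}\int_0^{x_0}f'(m-m_1)$.

Take $N=N_1$ and $x_0=t_*$ in (D.3), and continue analytically from the right. This gives

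$$(Qf)_+-(Qf)_-=(R_-+P)\,y_+,\qquad P(x)=\frac1{y_+(x)}\int_{t_*}^xf'(v)K_+(x,v)\,dv. \tag{D.4}$$

**Lemma D.2.** *For at least one $j\in\{0,1\}$, the choice $f'(t)=e^{-t}(e^{-t}-e^{-t_*})^j$ makes $P$ analytic at $t_*$, with a zero of order exactly $j+\nu$.*

*Proof.* Write $s=x-t_*$ and $\sigma=v-t_*$. There are $q\ge1$ and $d\ne0$ with $D_+(v)=d\sigma^q+O(\sigma^{q+1})$. If $\nu=1$, then $y_+$ has a zero of order $q+1$. If $\nu=2$, then $y_+(v)=A_1(t_*)\,d\sigma^q+O(\sigma^{q+1})$. In both cases its order is $q+2-\nu$.

By (D.1) and (D.2), the Taylor series of $K_+$ has no terms of degree below $q+1$. Its part of degree $q+1$ is

$$E_1(\sigma-s)\sigma^q+E_0\sigma^{q+1},\qquad E_1=d\,\xi_+'(t_*).$$

We claim that $E_0$ and $E_1$ are not both zero. In the following cases, $u$ and $m$ denote the values under $N_1$ at $t_*$, and $\lambda_\pm=1/N_\pm(t_*)$.

- If $\nu=1$, then $E_1=d/u\ne0$.
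- If $\nu=2$ and $q\ge2$, then $E_0=-d/\{(q+1)u\}\ne0$.
- If $\nu=2$ and $q=1$, then $d=u(\lambda_--\lambda_+)$ and
$$E_1=\frac du(1-m\lambda_+),\qquad E_0=-\frac d{2u}(1-m\lambda_++m\lambda_-).$$
These cannot both vanish, because $m\lambda_->0$.

The integral in (D.4) is therefore a nonzero multiple of

$$\Big(E_0-\frac{E_1}{j+q+1}\Big)s^{j+q+2}+O(s^{j+q+3}).$$

The coefficient is nonzero for at least one of $j=0,1$. Dividing by $y_+$ proves the lemma. ∎

Fix this $f$, and shrink $U$ so that $P$ is analytic there. Set $\beta=R_-+P$ and $\alpha=(Qf)_--\beta\xi_-$. By (D.4), the relation $Q_1f=\alpha+\beta\xi_1$ holds on both sides of $t_*$. Lemma D.1 therefore applies across the change point.

### D.3. Stability up to the change point

Write $r(x)=t_*-x$. Fix $x_0<t_*$ in $U$, close enough that $r(x_0)\le1$ and $|P|\ge cr^{j+\nu}$ on $[x_0,t_*]$.

By Section D.1, $u-u_1$ is negligible near $x_0$. Use (C.3) with $w=e^tf'g$, where $g$ is a step whose transition lies in that neighborhood. This shows that $c_1$ is negligible. Lemma D.1 and (D.3), evaluated at $x_0$, then show that $c_2$ is negligible. Hence

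$$\Big|P(x)y(x)-\int_{x_0}^xf'(v)K(x,v)\,dv\Big|\le\delta,\qquad x_0\le x\le t_*, \tag{D.5}$$

for a negligible $\delta>0$. We take $\delta$ also to bound $|y(x_0)|$ and, when $\nu=2$, $|b-b_-|(x_0)$.

If $\nu=1$, then $D=-uu_-y'$. The function

$$v\mapsto f'(v)\{\xi(v)-\xi(x)\}u(v)u_-(v)$$

vanishes at $v=x$ and has derivative $O(r(v)^j)$ on $[x_0,x]$. Integration by parts in (D.5) gives

$$r(x)^{j+1}|y(x)|\le C\delta+C\int_{x_0}^xr^j|y|. \tag{D.6}$$

If $\nu=2$, then (D.1) gives $|b-b_-|(v)\le\delta+C\int_{x_0}^v|y|$ and $|D|\le C(|y|+|b-b_-|)$. As long as $|y|\le r$ on $[x_0,x]$, it follows that

$$r(x)^{j+2}|y(x)|\le C\delta+C\int_{x_0}^xr(v)^j\Big\{r(v)|y(v)|+\int_{x_0}^v|y|\Big\}\,dv. \tag{D.7}$$

Suppose that $|y|\le r$ on $[x_0,x_1]$, where $x_1<t_*$. For $p\ge4$, put $Y=\max_{[x_0,x_1]}r^p|y|$. Either (D.6) or (D.7) implies

$$Y\le C\delta+\frac{C}{p-3}\,Y,$$

with $C$ independent of $p$. Fix $p$ large enough to absorb the last term. Then $Y\le C_1\delta$.

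Let $r_\delta=(2C_1\delta)^{1/(p+1)}$. Wherever $r\ge r_\delta$, this bound improves $|y|\le r$ to $|y|\le r/2$. For large $k$ we have $|y(x_0)|<r(x_0)$, so by continuity the bound extends to $[x_0,t_*-r_\delta]$. On that interval, $|y|\le C_1\delta r_\delta^{-p}\le r_\delta$. The Lipschitz bound gives $|y|\le Cr_\delta$ on the remaining interval.

Thus $\xi-\xi_1$ is negligible on $[x_0,t_*]$. So is $u-u_1$, by interpolation when $\nu=1$ and by (D.1) when $\nu=2$.

To treat the right side, exchange $+$ and $-$, take $x_0>t_*$, and use $r(x)=x-t_*$. The proof of Lemma D.2 uses only that the two branches are distinct and positive, so it applies with this exchange. This proves (C.1) and Theorem 4.1. ∎

## Appendix E. Proof of Theorem 5.1

### E.1. Powers of the survival function

Suppose that consecutive arguments of $\Gamma_N$ have disjoint supports. Then only graphs with a split in every gap contribute. By (B.1), $\Gamma_N$ is an integral over graphs with exactly one split in each gap. Each split has weight $(\rho/2)\,dt$ per lineage, and mergers have their usual coalescent density.

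With two sites, a split at $v$ followed by coalescences at $x<y$ has weight

$$\rho\,u(v)\cdot\lambda(x)\frac{u(x)^3}{u(v)^3}\cdot\lambda(y)\frac{u(y)}{u(x)}.$$

Integrating over $v<x$, we find that the first-order law of two distinct times is

$$\rho\,\xi(x\wedge y)\,\pi(dx)\pi(dy), \tag{E.1}$$

as in the SMC′ [22].

Let $U=(t_-,t_+)$ and $w\in\mathcal W(U)$. Apply (C.2) and (E.1) to $x\mapsto\int_x^\infty w$ and a step supported beyond $t_+$. The step has $\pi$-integral bounded below and negligibly different from its $\pi_1$-integral. The first identity in (2.2) therefore gives

$$m\approx m_1\quad\text{on }U. \tag{E.2}$$

**Lemma E.1.** *For $n=2,3,4$ there are bounded numbers $r_n,c_n$, depending on $(k,N)$, such that $u^n\approx r_nu_1^n+c_n$ on $U$.*

*Proof.* Use $2n-1$ sites. At the first, place $w\in\mathcal W(U)$. At the $n-1$ even sites, place fixed cutoffs with disjoint supports in $(0,t_-)$. At the remaining $n-1$ odd sites, place fixed cutoffs with disjoint supports in $(t_+,\infty)$.

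Every gap separates a site that has coalesced by time $t_-$ from one that has not. Its unique split must therefore occur in $(0,t_-)$. That interval contains $2n-2$ splits and at least $n-1$ mergers, so at most $n+1$ lineages remain at $t_-$.

Beyond $t_-$ there are no splits, and the odd sites coalesce at $n$ distinct times. Hence exactly $n+1$ lineages remain at $t_-$. The only event in $U$ is the coalescence of the first site. If it occurs at $x$, the contribution of $U$ to the density is

$$\lambda(x)\Big(\frac{u(x)}{u(t_-)}\Big)^{\binom{n+1}2}\Big(\frac{u(t_+)}{u(x)}\Big)^{\binom n2}.$$

Consequently, this value of $\Gamma_N$ equals $G_n(N)\int wu^{n-1}\,d\pi$, where $G_n(N)$ does not depend on $w$.

The bound (B.2) gives $G_n(N)\le C$. Also $G_n(N)\ge c$. To see this, let one sequence split in every gap before any of the cutoff intervals is reached, and let each resulting lineage merge into the other sequence during its assigned interval. These graphs have total weight bounded below uniformly over $\mathcal N$.

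Put $r_n=G_n(N_1)/G_n(N)$ and $H=u^n-r_nu_1^n$. By (C.2), $\int w\,dH$ is negligible for every $w\in\mathcal W(U)$. This implies

$$H\approx\int\chi H\Big/\int\chi \tag{E.3}$$

for any fixed cutoff $\chi$. Indeed, $w-(\int w/\int\chi)\chi$ has a primitive in $\mathcal W(U)$, and we may integrate by parts. ∎

### E.2. Points of analyticity

Suppose $N_1$ is analytic on $U$, and write $u=u_1(1+\eta)$. Then $\eta\approx0$, and Lemma E.1 gives

$$\eta^2\approx(r_2-1)+c_2u_1^{-2},\qquad 3\eta^2+\eta^3\approx(r_3-1)+c_3u_1^{-3}. \tag{E.4}$$

It suffices to show that $V=|r_2-1|+|c_2|$ is negligible. Suppose it is not. Then there is a sequence of pairs $(k,N)$ with $k\to\infty$ and $V\ge e^{-o(k)}$. Along this sequence, every negligible quantity is $o(V)$.

Pass to a subsequence on which $(r_2-1,c_2)/V\to(\bar r,\bar c)$, and put $\bar v=\bar r+\bar cu_1^{-2}$. The following statements hold on compact subsets of $U$.

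1. We have $\eta\to0$ uniformly. This follows from (C.3), equicontinuity, and uniqueness in the Hausdorff moment problem.
2. The integral of $\eta^2/V$ over any interval converges to that of $\bar v$. To see this, bound the indicator above and below by cutoffs in (E.4).
3. The functions $\eta/\sqrt V$ are bounded in $L^2$ and converge weakly to zero. This follows from statement 2 and $\eta\approx0$.

Divide the second relation in (E.4) by $V$. The cubic term tends to zero in $L^1$. Testing against two cutoffs with disjoint supports shows that $(r_3-1)/V$ and $c_3/V$ are bounded, because $u_1$ is strictly monotone. Taking limits, we find that $\bar v$ lies in the span of $1$ and $u_1^{-3}$. The functions $1,u_1^{-2},u_1^{-3}$ are linearly independent, so $\bar c=0$. Since $\bar v\ge0$ and $|\bar r|+|\bar c|=1$, we have $\bar v=1$.

Fix $x_0\in U$, and let $\Theta$ be the primitive of $u_1^{-2}\eta$ whose integral against a fixed cutoff is zero. The argument for (E.3) gives $\Theta\approx0$. By statement 3, $\Theta=o(\sqrt V)$ uniformly on compact sets.

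Expanding $(1+\eta)^{-2}$ and using statements 1 and 2, we obtain

$$A-A_1=c_*-2\Theta+3V\{A_1-A_1(x_0)\}+o(V)$$

uniformly on compact sets, for a number $c_*$ depending on $(k,N)$. Substitute this in (E.2), written as

$$(2\eta+\eta^2)A_1+(1+\eta)^2(A-A_1)\approx0 .$$

The terms $\eta A_1$ and $\Theta$ have negligible integrals against cutoffs. The terms $\eta\Theta$ and $\eta^2\Theta$ are $o(V)$ in $L^1$. Hence, for every cutoff $\chi$,

$$V\int\chi\,\{4A_1-3A_1(x_0)\}+c_*\{1+o(1)\}\int\chi=o(V).$$

Thus $c_*=O(V)$, and the $\chi$-averages of $A_1$ for any two cutoffs differ by $o(1)$. This is impossible, since $A_1$ is strictly increasing.

Therefore $V$ is negligible. By (E.4), so is $u-u_1$ on compact subsets of $U$.

### E.3. Change points

Let $U$ be a small neighborhood of a change point $t_*$, with distinct analytic branches $u_-$ and $u_+$. By Section E.2, $u-u_1$ is negligible on compact subsets of $U\setminus\{t_*\}$.

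Test Lemma E.1 against two cutoffs with disjoint supports to the left of $t_*$. This shows that $r_n-1$ and $c_n$ are negligible. Thus $u^n\approx u_1^n$ on all of $U$ for $n\le4$. Expanding the product gives

$$(u-u_-)^2(u-u_+)^2\approx(u_1-u_-)^2(u_1-u_+)^2=0 .$$

It follows that $\min(|u-u_-|,|u-u_+|)\le\delta$ near $t_*$, for a negligible $\delta>0$.

For some $q$ we have $|u_+-u_-|\ge c|t-t_*|^q$ near $t_*$. Outside a distance $C\delta^{1/q}$ from $t_*$, the branches are more than $2\delta$ apart, so the continuous function $u$ cannot pass from one to the other. By Section E.2, it follows the correct branch on each side. The Lipschitz bound handles the remaining interval. This proves (C.1) and Theorem 5.1. ∎

## Appendix F. Proof of Theorem 6.1

### F.1. Upper bound

Define

$$\mu_j=\int\frac{t^j}{j!}\,\pi(dt),\qquad \Psi=\iiint_{0<v<x<y}\Big(\frac{u(x)}{u(v)}\Big)^{\nu}u(y)\,dv\,dx\,dy .$$

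In Lemma B.1, $F_j(0)=\mu_j$. By (2.1) or (E.1), followed by (2.2),

$$\lim_{g\downarrow0}\frac{\mathbf E\{X(0)-X(g)\}^2}g=\rho\iint\xi(x\wedge y)(x-y)^2\,d\pi\,d\pi=\frac{4\rho}\nu(\mu_3-\Psi).$$

Averaging over two positions in a segment gives $F_2'(0)=-\rho(\mu_3-\Psi)/(3\nu)$.

**Estimation.** Fix a small $\zeta>0$, and put $\delta=L^{-1/2+\zeta}$. Constants may now depend on $\zeta$.

If a segment of length $\ell\le\ell_0$ has $D$ heterozygous sites, then $\binom Dj/(\theta\ell)^j$ is unbiased for $F_j(\ell)$. Since $D$ has a uniformly bounded exponential moment, this estimator has $L^p$ norm at most $(C_p/\ell)^j$.

Average it over at least $cL$ segments separated by unit gaps. Davydov's inequality [3] states that, for $p>2$,

$$|\operatorname{Cov}(Y,Y')|\le C\alpha^{1-2/p}\|Y\|_p\|Y'\|_p,$$

where $\alpha$ is the strong mixing coefficient between the two variables. By Lemma B.2, with $p=2/\zeta$, the average has standard deviation at most $(C/\ell)^jL^{-1/2+\zeta/2}$.

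Apply Lemma B.3 in one variable with $n=\lceil\log L/\log\{1/(22s)\}\rceil$. Choose the constant $s$ so small that $22^n\le CL^{\zeta/2}$. The extrapolation bias is at most $C^j/L$. We obtain estimators of $\mu_j$ and $\Psi$ with root mean squared errors at most $C^j\delta$ and $C\delta$, uniformly over $\mathcal N$.

Choose $H_2$ if the estimate of some $\mu_j$ differs from its value under $H_1$ by more than $10(2C)^j\delta$, or if the estimate of $\Psi$ differs by more than $10C\delta$. Under any history, all estimation errors are within these thresholds with probability at least $0.98$.

It remains to prove a deterministic statement. Suppose $N=N_1$ off $I$, and

$$|\mu_j-\mu_{j,1}|\le C^j\delta\quad(j\ge1),\qquad|\Psi-\Psi_1|\le C\delta .$$

We show that $\|u-u_1\|_{L^2(I)}^2\le\delta^{1-o(1)}$, uniformly as $\delta\to0$.

**Linear functionals.** Write $u=u_1(1+\eta)$. Then $\eta=0$ on $[0,T]$, and $\eta$ equals a constant $\eta_\infty$ on $[T+S,\infty)$. We have

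$$\mu_{j+1}-\mu_{j+1,1}=\int_I\frac{t^j}{j!}(u-u_1)+\eta_\infty\int_{T+S}^\infty\frac{t^j}{j!}\,u_1 .$$

The first integral has modulus at most $C^{j+1}/j!$. The second lies between $C^{-j-1}$ and $C^{j+1}$.

Let $j_*$ be the least integer with $j_*!\ge1/\delta$, so that $C^{j_*}=\delta^{-o(1)}$. Taking $j=j_*$ gives $|\eta_\infty|\le\delta^{1-o(1)}$. The same identity then bounds the first integral by $C^{j+1}\delta^{1-o(1)}$ for every $j$. Truncating a Taylor series at degree $j_*$, we conclude that

$$\Big|\int_Iw\,(u-u_1)\Big|\le\delta^{1-o(1)} \tag{F.1}$$

for each fixed exponential polynomial $w$.

Since $u_1$ is an exponential on $I$, the same bound holds for $\int_Iw\eta$. Equicontinuity and Weierstrass's theorem also give $\|\eta\|_\infty\to0$.

**The quadratic term.** Let $\omega(v,x,y)$ be the integrand of $\Psi_1$. The integrand of $\Psi$ is

$$\omega\,\{1+\eta(v)\}^{-\nu}\{1+\eta(x)\}^\nu\{1+\eta(y)\}.$$

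With $\|\cdot\|_2$ the norm on $I$, Taylor expansion gives

$$\Psi-\Psi_1=\int_I\omega_1\eta+\int_I\omega_2\eta^2+\iint_{I^2}\omega_3(s,t)\eta(s)\eta(t)\,ds\,dt+O\big(\|\eta\|_\infty\|\eta\|_2^2+|\eta_\infty|\big).$$

The function $\omega_1$ is a linear combination of the one-dimensional marginals of $\omega$. These are exponential polynomials on $I$, so (F.1) controls the linear term.

The function $\omega_2$ is $\nu(\nu+1)/2$ times the $v$-marginal plus $\nu(\nu-1)/2$ times the $x$-marginal. It is therefore at least some $c_*>0$ on $I$.

The kernel $\omega_3$ is bounded. Approximate it in $L^2(I^2)$ within $c_*/2$ by a fixed polynomial. The polynomial contributes at most $\delta^{1-o(1)}$ by (F.1), and the remainder contributes at most $c_*\|\eta\|_2^2/2$. Hence

$$\{c_*/2-o(1)\}\,\|\eta\|_2^2\le\delta^{1-o(1)}.$$

The test therefore succeeds once $\varepsilon^2$ exceeds $L^{-1/2+\zeta+o(1)}$. Since $\zeta$ is arbitrary, the upper bound follows in all three models.

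### F.2. Lower bound

Choose a small $p$ with $S/p$ an integer. Let $h$ vanish outside $I$ and satisfy

$$h(x)=\frac p{4\pi}\sin\frac{2\pi(x-T)}p\qquad(x\in I),$$

where $\pi$ in this display is the usual constant. Put $\tau(x)=x+h(x)$, and define $u_2$ by $u_2\circ\tau=u_1$.

Then $N_2\circ\tau=\tau'N_1$, so $N_2\in\mathcal N$ and $N_2=N_1$ off $I$. Also $\|u_2-u_1\|_{L^2(I)}\ge cp$. Thus $N_2\in H_2^\circ$ for a choice of $p$ of order $\varepsilon$.

Under $N_2$, describe the hidden state by $\tau^{-1}(X)$. Its stationary law is $\pi_1$, its jump kernel is $\rho\,\xi_2(\tau(x\wedge y))\pi_1(dy)$, and its mutation intensity is $\theta\tau(x)$. The function $h$ has a primitive of size $O(p^2)$, so integration by parts gives

$$A_2(\tau(x))=\int_0^xu_1^{-\nu}(1+h')=A_1(x)+u_1(x)^{-\nu}h(x)+O(p^2).$$

Uniformly for $x\ge T$, it follows that

$$\frac{\xi_2\circ\tau}{\xi_1}=1+\frac h{m_1}+O(p^2),\qquad \kappa_2\circ\tau-\kappa_1=h+O(p^2). \tag{F.2}$$

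For $x<T$ there is no difference.

Give the observer additional information: all jump positions, and all hidden values outside $I$. End a *block* at each jump to a value outside $I$. Given the earlier records, the law of the next block depends only on its initial value, which has been recorded. The first block starts from $\pi_1$ under both hypotheses.

Consider a block with values $x_0,\dots,x_n$. For $i<n$, let $\ell_i$ be the length spent at $x_i$, and let $D_i$ be the number of heterozygous sites there. Define the recorded quantity

$$W=n+\sum_{i<n:\,x_i\ge T}\ell_i+\sum_{i<n:\,x_i\in I}D_i .$$

Each jump from $I$ leaves $I$ with probability bounded below, and the jump rate on $[T,\infty)$ is at least $\rho T/2$. Hence $W$ has an exponential moment under $H_1$, uniformly in $x_0$.

By (F.2), the log likelihood ratio $G$ of the complete block satisfies $|G|\le CpW$ and

$$G=\sum_{i<n}\Big[\frac h{m_1}(x_i\wedge x_{i+1})+h(x_i)\Big\{\frac{D_i}{x_i}-(\rho+\theta)\ell_i\Big\}\Big]+O(p^2W).$$

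Under $H_1$, condition on the record and on all but one of the unrecorded values. The remaining value has a density $q$ on $I$ with $|q'|\le CWq$. Thus $\sup q+\int|q'|\le CW$. For any subinterval $I'\subset I$ and any Lipschitz function $\varphi$, integration by parts gives

$$\Big|\int_{I'}h\varphi q\Big|\le Cp^2W\big(\|\varphi\|_\infty+\|\varphi'\|_\infty\big).$$

Split each term involving a minimum according to which value is smaller, and apply this bound. We obtain $|\mathbf E_1(G\mid\text{record})|\le Cp^2W^2$. The likelihood ratio of the record is therefore

$$\mathbf E_1(e^G\mid\text{record})=1+O\big(p^2W^2e^{CpW}\big).$$

For small $p$, the $\chi^2$ divergence of each block, and hence its Kullback–Leibler divergence, is at most $Cp^4$, uniformly in its recorded initial value.

The expected number of jumps in $[0,L]$ is at most $\rho BL$. The first $\lceil10\rho BL\rceil+1$ blocks therefore cover $[0,L]$ with probability at least $0.9$. By the chain rule and Pinsker's inequality, the total variation distance between the two laws of the sequence data is at most

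$$0.1+C\sqrt{(L+1)p^4}.$$

For $L\le c\varepsilon^{-4}$ this is at most $1/2$, so every test has error rate at least $1/4$. ∎
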